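\documentclass[twoside]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\title{Counting Horn Programs:\\ A Sharp Capacity Theorem for Rules of Bounded Body Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We count definite Horn programs on $M$ atoms, with bodies of size at most $k$, up to logical equivalence. The logarithm of this number is the capacity that a rule operator needs in order to represent them all. For $k=1$ the answer is the Kleitman--Rothschild estimate $2^{(1/4+o(1))M^2}$. We solve the problem for every fixed $k$ and obtain four results. First, the number is $2^{(c_k+o(1))\binom{M}{k+1}}$, where $c_k$ is the maximum of an explicit polynomial. We also find the asymptotic logarithm of the count under every budget on the number of rules. Second, the largest irredundant program has $(c_k+o(1))\binom{M}{k+1}$ rules. This solves a Tur\'an problem for directed hypergraphs in every uniformity. Third, $c_2=12/25$, and $0.45<c_k\le 0.48$ for all $k\ge2$. The optimum is attained by a non-recursive program with $(\pi/2+o(1))\sqrt{k}$ layers as $k\to\infty$. Fourth, the same constant gives the worst-case size of a shortest program, the VC dimension of Horn closure, and its optimal mistake bound. The proof rests on a symmetrization along a random chain of rule bodies, which removes recursion without decreasing the density of rules.
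\end{abstract}

\section{INTRODUCTION}

A definite Horn program matters only through its closure operator, which sends a set of facts to everything derivable from it. Many programs have the same closure operator, because rules can follow from other rules. Differentiable reasoning systems typically allocate parameters to candidate rules \citep{evans2018,mejri2026}, so they pay for syntax. The capacity they need is set by the number of distinct closure operators.

\citet{mejri2026} raises this counting problem in order to judge the parameter count of his operator \textsc{LatentGamma}. His argument treats the passage from programs to closure operators as having bounded redundancy. For fixed body size $k$ and $R$ rules on $M$ atoms, it arrives at $(k+1)R\log_2M-O(R)$ bits. This cannot hold for all $R$, since there are only $2^{O(M^{k+1})}$ programs. The redundancy is the difficult part of the problem. Already for $k=1$, closure operators are preorders, and counting them is a classical theorem of \citet{kr1970}.

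\paragraph{The counting question.}
\emph{How many closure operators on $M$ atoms are defined by rules with at most $k$ body atoms, and how many such rules can be logically independent?} A natural candidate for the densest independent program splits the atoms into premises and conclusions. It is optimal for $k=1$. We show that it is not optimal for any $k\ge2$, and we find the optimum.

\paragraph{Contributions.}
(C1)~We construct \emph{layered} programs, which no equivalent program can shorten (Sec.~\ref{sec:layered}).
(C2)~We prove that no irredundant program, however recursive, is asymptotically denser than the best layered one (Theorems~\ref{thm:main} and~\ref{thm:template}).
(C3)~\emph{Main result}: we determine the logarithm of the number of closure operators up to a factor $1+o(1)$, for each fixed $k$ and uniformly in the number of rules (Theorem~\ref{thm:main}).
(C4)~We evaluate the constant for $k=2$ and find the number of layers for large $k$ (Theorem~\ref{thm:constant}).
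(C5)~We derive sharp bounds on parameter complexity and learning complexity (Sec.~\ref{sec:complexity}).

\section{RELATED WORK}

\paragraph{Counting closure operators.}
\citet{kr1970} proved that there are $2^{(1/4+o(1))M^2}$ preorders on $M$ points, and later described the typical partial order \citep{kr1975}. With no bound on body size, the logarithm of the number of closure operators is asymptotic to $\binom{M}{\lfloor M/2\rfloor}$ \citep{alekseev1989,burosch1991}. Closure operators with bounded bodies also arise as functional dependencies with bounded left-hand sides. See \citet{wild2017} for these equivalent languages.

\paragraph{Counting $k$-SAT functions.}
\citet{bbl2003} initiated the analogous question for arbitrary clauses. \citet{dmz2022} reduced it to a Tur\'an problem by applying hypergraph containers to irredundant formulas, and \citet{bdlmz2023} solved that problem. We follow the same reduction. Their extremal formulas are unate. A dense definite program is forced to have a different structure, because each rule has exactly one positive literal.

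\paragraph{Extremal problems for Horn clauses.}
\citet{lmst2009} studied rules with two body atoms as directed hypergraphs. They obtained density $4/9$, from the premise--conclusion split, when the pattern $ab\Rightarrow c$, $bc\Rightarrow d$ is forbidden. \citet{cameron2018} treated all forbidden patterns with two rules. Irredundancy instead forbids infinitely many patterns, of unbounded size. Its maximum is the non-redundancy parameter of constraint satisfaction, which is usually studied up to constant or logarithmic factors \citep{bg2025}.

\paragraph{Techniques.}
Replacing vertices by clones goes back to \citet{zykov1949}, and averaging over a random chain to \citet{lubell1966}. Our chain is read off an independent sequence of atoms. This was suggested by the proof of Tur\'an's theorem by \citet{chaoyu2024}, which compares events in such a sequence.

\paragraph{Summary.}
We know of no earlier determination of the leading constant, in either the counting problem or the extremal problem, for any fixed $k\ge2$. The new ingredients are Lemmas~\ref{lem:chain} and~\ref{lem:merge}.

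\section{PRELIMINARIES}

Throughout, $k\ge1$ is fixed and asymptotics refer to $M\to\infty$, unless stated otherwise.

\begin{definition}[Programs]
A \emph{rule} $B\Rightarrow h$ has a nonempty set $B$ of atoms as its body and an atom $h\notin B$ as its head. It is a \emph{$k$-rule} if $|B|=k$. A \emph{program} $P$ is a set of rules. A set is \emph{closed} if it contains the head of every rule whose body it contains, and $\cl_P(F)$ is the least closed set containing $F$. Two programs are \emph{equivalent} if they have the same closure operator.
\end{definition}

\begin{definition}[Irredundancy]
A rule $r=(B\Rightarrow h)$ of $P$ is \emph{redundant} if $h\in\cl_{P\setminus\{r\}}(B)$. A program is \emph{irredundant} if it has no redundant rule.
\end{definition}

Deleting a redundant rule preserves the closure operator, so every program has an equivalent irredundant subprogram. If $P$ is irredundant, then so are its subprograms. They are also pairwise inequivalent, since a subprogram entails a rule of $P$ only if it contains that rule.

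Let $H(M,R,k)$ be the number of equivalence classes of programs on $M$ atoms with at most $R$ rules and bodies of size at most $k$. Write
\[
\beta(n,R)=\log_2\sum_{j\le R}\binom nj .
\]

\section{THE LAYERED PROGRAM}\label{sec:layered}

\begin{definition}[Layered program]
Partition the atoms into layers $A_1,\dots,A_m$. The \emph{layered program} contains the $k$-rule $B\Rightarrow h$ whenever the highest layer meeting $B$ is $A_i$ and $h\in A_{i+1}$.
\end{definition}

If the first $i$ layers hold a fraction $t_i$ of the atoms, the program has $(\lambda(t)+o(1))M^{k+1}/k!$ rules, where
\begin{equation}\label{eq:lambda}
\lambda(t)=\sum_{i=1}^{m-1}\bigl(t_i^k-t_{i-1}^k\bigr)\,(t_{i+1}-t_i).
\end{equation}
We define
\begin{equation}\label{eq:ck}
c_k=(k+1)\,\sup\bigl\{\lambda(t):\ m\ge1,\ \ 0=t_0\le t_1\le\dots\le t_m=1\bigr\}.
\end{equation}
Thus there are layered programs with $(c_k-o(1))\binom M{k+1}$ rules.

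\begin{proposition}[Incompressibility]\label{prop:layered}
Every program equivalent to a layered program $P$ has at least $|P|$ rules, even if larger bodies are allowed. In particular, $P$ is irredundant.
\end{proposition}

\begin{proof}
Take a rule $B\Rightarrow h$ of $P$ with $h\in A_{i+1}$, and put $W=(B\cup A_{i+1}\cup\dots\cup A_m)\setminus\{h\}$. Every $k$-subset of $W$ other than $B$ meets a layer above $A_i$, so its heads lie above $A_{i+1}$. Hence $\cl_P(W)=W\cup\{h\}$, and $W\setminus\{b\}$ is closed for each $b\in B$.

An equivalent program must therefore contain a rule $B'\Rightarrow h$ with $B\subseteq B'\subseteq W$. That rule determines $h$, hence $i$, and hence $B=B'\cap(A_1\cup\dots\cup A_i)$.
\end{proof}

\section{STRUCTURAL PROPERTIES}\label{sec:structural}

For the upper bound we work with weighted \emph{types}, each of which stands for many interchangeable atoms. A body then becomes a multiset of types, which we call a \emph{bag}. For bags, $\subseteq$ respects multiplicities and $+$ adds them. The bag $C\setminus U$ is obtained by deleting all entries that lie in the set $U$, and $v^i$ consists of $i$ copies of $v$. For a tuple $b=(b_1,\dots,b_k)$, we write $B$ for its bag and $b_{\le i}$ for the bag of its first $i$ entries.

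\begin{definition}[Template]
A \emph{template} consists of a finite set $V$ of types, positive weights $x$ on $V$ with sum $1$, and a map $N$ assigning to each $k$-bag $B$ a set $N(B)\subseteq V$ of \emph{heads}. Its \emph{value} is
\[
\val(N)=\E\,x(N(B)),
\]
where $B$ consists of $k$ independent samples from $x$.
\end{definition}

Forward chaining from $B$ has one atom for each entry of $B$, and arbitrarily many atoms of each derived type. Accordingly, call $U\subseteq V$ \emph{$B$-closed} if $N(C)\subseteq U$ for every $k$-bag $C$ with $C\setminus U\subseteq B$. The set of all heads is $B$-closed, and intersections of $B$-closed sets are $B$-closed. So there is a least $B$-closed set $U(B)$, and it consists of heads. It contains $N(B)$, and it is empty if $N(B)$ is empty.

Write $C\preceq B$ if $C\setminus U(B)\subseteq B$, and $C\prec B$ if also $C\ne B$.

\begin{lemma}[Nesting]\label{lem:nest}
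If $C\preceq B$, then $U(C)\subseteq U(B)$.
\end{lemma}

\begin{proof}
If $C'\setminus U(B)\subseteq C$, then $C'\setminus U(B)\subseteq C\setminus U(B)\subseteq B$. So $U(B)$ is $C$-closed.
\end{proof}

\begin{definition}[Rigidity]
A \emph{witness} for $B$ is a $B$-closed set $W$ that contains no entry of $B$ and satisfies $N(C)\cap N(B)=\emptyset$ for all $k$-bags $C\neq B$ with $C\setminus W\subseteq B$. A template is \emph{rigid} if every $k$-bag has a witness.
\end{definition}

Every witness contains $U(B)$, and then $U(B)$ is itself a witness. So rigidity means that, for all $B$ and $C$,
\begin{equation}\label{eq:rigid}
U(B)\text{ contains no entry of }B,\qquad C\prec B\ \Longrightarrow\ N(C)\cap N(B)=\emptyset .
\end{equation}
This is the form that irredundancy takes when atoms can be cloned (Lemma~\ref{lem:double}).

Both of our symmetrizations introduce new types that imitate a tuple $b$: any $i$ of them together act as $b_{\le i}$. The next lemma shows that this preserves witnesses.

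\begin{lemma}[Substitution]\label{lem:subst}
Let $N$ be rigid, let $b\in V^k$, and let $D\subseteq V$ contain no entry of $b$. Let $S'$ be a set of types disjoint from $D$. For a $k$-bag $C$ over $S'\cup D$ with $i$ entries in $S'$, put
\[
\tilde C=b_{\le i}+(C\setminus S').
\]
Let $N'$ be a template on $S'\cup D$ with $N'(C')=N(\tilde C')$ for every $C'$ that meets $D$. If $N'(C)=N(\tilde C)$ and $U(\tilde C)\subseteq D$, then $U(\tilde C)$ is a witness for $C$ in $N'$.
\end{lemma}

\begin{proof}
Put $W=U(\tilde C)$. It avoids $\tilde C$ and lies in $D$, so it avoids $C$. It also contains $N'(C)$.

Let $C'\ne C$ satisfy $C'\setminus W\subseteq C$. The $S'$-part of $C'$ is contained in that of $C$, so $\tilde C'\setminus W\subseteq\tilde C$. The bag $C'$ meets $D$, since otherwise $C'\subseteq C$ and hence $C'=C$. If $\tilde C'=\tilde C$, the two $D$-parts would be equal and the two $S'$-parts would have equal size, again forcing $C'=C$. Thus $\tilde C'\prec\tilde C$. It follows that $N'(C')=N(\tilde C')$ lies in $W$ and misses $N(\tilde C)=N'(C)$.
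\end{proof}

\section{MAIN RESULT: CAPACITY THEOREM}

\subsection{Statement}

\begin{theorem}[Capacity of Horn programs]\label{thm:main}
Fix $k\ge1$ and let $K=\lfloor c_k\binom M{k+1}\rfloor$.
\begin{enumerate}
\item The largest irredundant program on $M$ atoms with bodies of size at most $k$ has $(1+o(1))K$ rules.
\item Uniformly in $R\ge1$,
\[
\log_2H(M,R,k)=(1+o(1))\,\beta(K,R).
\]
In particular, with no bound on the number of rules there are $2^{(c_k+o(1))\binom M{k+1}}$ closure operators.
\end{enumerate}
\end{theorem}

\begin{remark}[Three regimes]
For $R=o(K)$ the capacity is $(1+o(1))R\log_2(M^{k+1}/R)$ bits. For $R=\rho K$ with fixed $0<\rho\le\frac12$, it is $(1+o(1))K$ times the binary entropy of $\rho$. From $R=K/2$ on, further rules do not change the leading term.
\end{remark}

The core of the proof is an exact inequality for templates.

\begin{theorem}[Layered templates are optimal]\label{thm:template}
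Every rigid template has value at most $c_k/(k+1)$.
\end{theorem}

\subsection{Key lemmas}

Let $N$ be rigid, and let $b\in V^k$ have $N(B)\ne\emptyset$. We define a template $N_b$ by keeping the types in $U(B)$ with their weights, and replacing all other types by a single type $o$ of weight $1-x(U(B))$. This weight is positive by~\eqref{eq:rigid}. For a $(k-i)$-bag $A$ over $U(B)$, set
\[
N_b(o^i+A)=N(b_{\le i}+A).
\]
Since $b_{\le i}+A\preceq B$, Lemma~\ref{lem:nest} gives $U(b_{\le i}+A)\subseteq U(B)$. So $N_b$ is well defined. It is rigid by Lemma~\ref{lem:subst}, applied with $S'=\{o\}$ and $D=U(B)$.

\begin{lemma}[Chain symmetrization]\label{lem:chain}
If $N$ is rigid and $\val(N)>0$, then $\val(N_b)\ge\val(N)$ for some $b$ with $N(B)\ne\emptyset$.
\end{lemma}

\begin{proof}
Let $X_1,X_2,\dots$ be independent samples from $x$. Consider only tuples $b$ with $N(B)\ne\emptyset$. Put $s_B=1-x(U(B))$ and $x(b)=\prod_ix(b_i)$.

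Say that $b$ \emph{appears} if the first $k$ entries of the sequence outside $U(B)$ are $b_1,\dots,b_k$, in this order. Let $\tau(b)$ be the position of the last of these entries. Since $B$ avoids $U(B)$, the tuple $b$ appears with probability $x(b)/s_B^k$. Therefore
\begin{equation}\label{eq:Z}
Z=\sum_{b\text{ appears}}s_B^k\,x(N(B))\qquad\text{satisfies}\qquad\E Z=\val(N).
\end{equation}

\emph{Step 1: the tuples that appear form a chain.}
Suppose that $b$ and $b'$ appear and $\tau(b')\le\tau(b)$. The first $\tau(b)$ entries consist of $b$ and of elements of $U(B)$. So $B'\preceq B$, and $U(B')\subseteq U(B)$. If the two times are equal, then $U(B')=U(B)$ by symmetry, and so $b'=b$. There are finitely many tuples. Hence, if any tuple appears, a unique one appears last. Let $L_b$ be the event that this tuple is $b$.

\emph{Step 2: being last does not depend on the past.}
Condition on the event that $b$ appears. By Step 1, a tuple $b'\ne b$ appears later than $b$ if and only if both of the following hold:
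\begin{itemize}
\item $U(B)\subseteq U(B')$;
\item deleting the elements of $U(B')$ from $b_1,\dots,b_k,X_{\tau(b)+1},X_{\tau(b)+2},\dots$ leaves a sequence that begins with $b'$.
\end{itemize}
So $L_b$ is determined by the entries after the stopping time $\tau(b)$. It is therefore conditionally independent of the entries up to that time. Let $Z_b$ be the part of $Z$ contributed by tuples appearing at or before time $\tau(b)$. Since $Z=Z_b$ on $L_b$,
\begin{equation}\label{eq:last}
\E Z=\sum_b\PP(L_b)\,\E[Z_b\mid b\text{ appears}].
\end{equation}

\emph{Step 3: the conditional expectation is $\val(N_b)$.}
Let $Y_i=X_i$ if $X_i\in U(B)$, and $Y_i=o$ otherwise. The $Y_i$ are independent samples from the weights of $N_b$, and the sequence $Y$ is independent of the event that $b$ appears. For a $k$-tuple $c$ over $U(B)\cup\{o\}$, let $\tilde c$ be obtained by replacing the successive $o$'s by $b_1,b_2,\dots$. This map is injective, and the bag $\tilde C$ of $\tilde c$ satisfies $N(\tilde C)=N_b(C)$.

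Suppose that $b$ appears. A tuple $b'$ that appears by time $\tau(b)$ has $U(B')\subseteq U(B)$, so none of the positions of $b$ is deleted when $b'$ is read. Hence $b'=\tilde c$ for some $c$.

Conversely, take $c$ with $N(\tilde C)\neq\emptyset$. The set $U(\tilde C)$ lies in $U(B)$ and avoids $c$. The tuple $\tilde c$ appears by time $\tau(b)$ exactly when the first $k$ entries of $Y$ outside $U(\tilde C)$ spell $c$. This has probability $x(c)/s_{\tilde C}^k$, where $x(o)=s_B$. Thus
\[
\E[Z_b\mid b\text{ appears}]=\sum_cx(c)\,x(N_b(C))=\val(N_b).
\]

By \eqref{eq:Z} and \eqref{eq:last}, $\val(N)=\sum_b\PP(L_b)\val(N_b)$. The events $L_b$ are disjoint, so the lemma follows.
\end{proof}

Lemma~\ref{lem:chain} produces a bottom layer. The next lemma produces the remaining layers, one at a time.

\begin{definition}[Partial layering]\label{def:partial}
A template is \emph{$j$-layered} if there are distinct types $S=\{\ell_1,\dots,\ell_j\}$ and a set $Y\subseteq D:=V\setminus S$ such that:
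\begin{enumerate}
\item a $k$-bag over $S$ whose highest type is $\ell_i$ has head set $\{\ell_{i+1}\}$ if $i<j$, and head set $Y$ if $i=j$;
\item if a $k$-bag $C$ meets $D$, then $N(C)\subseteq D$, and $N(C)$ depends only on $C\setminus S$.
\end{enumerate}
\end{definition}

\begin{lemma}[Adding a layer]\label{lem:merge}
Let $N$ be rigid and $j$-layered, with $D\ne\emptyset$ and $U(\ell_1^k)=V\setminus\{\ell_1\}$. Then there is a rigid $(j+1)$-layered template with at most $|V|$ types and value at least $\val(N)$.
\end{lemma}

\begin{proof}
\emph{Step 1: no other bag has a head in $Y$.}
The set $D$ is $\ell_j^k$-closed, so $W=U(\ell_j^k)$ satisfies $Y\subseteq W\subseteq D$. Consider a bag over $S\cup W$ that meets $W$. Its heads do not change if its entries in $S$ are replaced by $\ell_j$, so they lie in $W$. Hence $W\cup\{\ell_2,\dots,\ell_j\}$ is $\ell_1^k$-closed. The hypothesis now gives $W=D$. In particular, $Y\ne\emptyset$.

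Any bag that meets $D$ has the same heads as some $\ell_j^i+A$, with $A$ a nonempty bag over $D$. We have $\ell_j^i+A\prec\ell_j^k$, so by~\eqref{eq:rigid} these heads avoid $Y$. Put $T=S\cup Y$ and $D'=D\setminus Y$. We have shown that
\begin{equation}\label{eq:heads}
N(C)\subseteq D'\quad\text{for every $k$-bag $C$ that is not a bag over $S$.}
\end{equation}

\emph{Step 2: a random tuple.}
We construct a random $b\in T^k$ with two properties, where sampling is from $x$ conditioned on $T$:
\begin{enumerate}
\item[(a)] $b_1,\dots,b_{k-1}$ are independent samples;
\item[(b)] the bag $B$ is distributed as $k$ independent samples, conditioned on at least one lying in $Y$.
\end{enumerate}
Let $q=x(Y)/x(T)$ and $\xi\sim\mathrm{Bin}(k-1,q)$. Let $\xi'$ have the law of $\mathrm{Bin}(k,q)$ conditioned to be positive. Clearly $\xi'$ stochastically dominates $\xi$. Conditioning on the position of the first success shows that $\xi+1$ stochastically dominates $\xi'$. The quantile coupling therefore gives $\xi\le\xi'\le\xi+1$.

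Given $(\xi,\xi')$, assign a uniformly random set of $\xi$ of the first $k-1$ positions to $Y$, and the others to $S$. Assign position $k$ to $Y$ if $\xi'=\xi+1$, and to $S$ otherwise. Fill each position independently, sampling from $x$ conditioned on its assigned set. Then (a) and (b) hold.

\emph{Step 3: the new template.}
Replace $Y$ by one type $\ell_{j+1}$ of weight $x(Y)$, and let $S'=S\cup\{\ell_{j+1}\}$. A bag over $S$ with highest type $\ell_i$ receives the head set $\{\ell_{i+1}\}$. Every other $k$-bag $C$ over $S'\cup D'$ receives $N'(C)=N(\tilde C)$, with $\tilde C$ as in Lemma~\ref{lem:subst}.

In the latter case $\tilde C$ is not a bag over $S$: either it meets $D'$, or it equals $B$, which meets $Y$. So $N'(C)\subseteq D'$ by~\eqref{eq:heads}. Thus $N'$ is $(j+1)$-layered, and it has at most $|V|$ types.

We check rigidity. For a bag over $S$ with highest type $\ell_i$, the set $\{\ell_{i+1},\dots,\ell_{j+1}\}\cup D'$ is a witness, because every bag meeting this set has its heads in $\{\ell_{i+2},\dots,\ell_{j+1}\}\cup D'$. For any other bag $C$, a $k$-bag $C'$ with $C'\setminus D'\subseteq\tilde C$ either meets $D'$ or equals $\tilde C$. By~\eqref{eq:heads}, $D'$ is then $\tilde C$-closed, so $U(\tilde C)\subseteq D'$. Lemma~\ref{lem:subst} supplies a witness.

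\emph{Step 4: the value.}
Bags over $S$ contribute equally to $\val(N)$ and $\val(N')$. By (b), the bags over $T$ that meet $Y$ contribute to $\val(N)$ exactly what the bags over $S'$ containing $\ell_{j+1}$ contribute to $\E\val(N')$. For each $i<k$, property (a) gives the same equality between the bags with $i$ entries in $T$ and those with $i$ entries in $S'$. Hence $\E\val(N')=\val(N)$, and some choice of $b$ works.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:template}}

\begin{proof}
Suppose that some rigid template has value greater than $c_k/(k+1)$. Call such a template \emph{minimal} if it has the least possible number $n$ of types.

Let $N$ be minimal. Lemma~\ref{lem:chain} gives a rigid template $N_b$ of at least the same value, with $|U(B)|+1$ types. So $|U(B)|\ge n-1$. Since $U(B)$ avoids $B$, there is a type $v$ with
\begin{equation}\label{eq:source}
B=v^k,\qquad U(v^k)=V\setminus\{v\}.
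\end{equation}
Every $k$-bag $C$ then satisfies $C\preceq v^k$, so $v$ is never a head. Hence $N$ is $1$-layered, with $\ell_1=v$.

Now choose a minimal $N$ that is $j$-layered with $j$ as large as possible. Its type $\ell_1$ is never a head, so $\ell_1$ must be the type $v$ in~\eqref{eq:source}. If $D\ne\emptyset$, Lemma~\ref{lem:merge} gives a minimal $(j+1)$-layered template, contrary to the choice of $j$. So $D=\emptyset$. But then $\val(N)=\lambda(t)$ with $t_i=x(\ell_1)+\dots+x(\ell_i)$, which is at most $c_k/(k+1)$. This is a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Supersaturation and containers transfer Theorem~\ref{thm:template} to programs. The transfer is carried out in App.~\ref{app:containers}, and it gives the following statement.

\begin{proposition}[Containers]\label{prop:containers}
Let $\varepsilon>0$ and let $M$ be large. There is a family of at most $2^{\varepsilon M^{k+1}}$ sets of $k$-rules, each of size at most $(c_k+\varepsilon)\binom M{k+1}$, such that every irredundant program of $k$-rules lies in one of them.
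\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
There are only $O(M^k)$ rules with fewer than $k$ body atoms. Part 1 therefore follows from Propositions~\ref{prop:layered} and~\ref{prop:containers}.

For Part 2, the subprograms of a layered program are pairwise inequivalent. So $\log_2H(M,R,k)\ge\beta(K',R)$ for some $K'=(1-o(1))K$. For the upper bound, and to compare $\beta(K',R)$ with $\beta(K,R)$, it suffices to consider sequences along which $R/K\to\rho\in[0,\infty]$.

If $\rho=0$, then $\beta(n,R)=(1+o(1))R\log_2(K/R)$ for every $n=\Theta(K)$. The total number of rules is $\Theta(K)$, so counting all programs matches the lower bound.

If $\rho>0$, represent each equivalence class by an irredundant program with at most $R$ rules. Proposition~\ref{prop:containers} gives
\[
\log_2H(M,R,k)\le\varepsilon M^{k+1}+O(M^k)+\beta\Bigl(\bigl\lceil(c_k+\varepsilon)\tbinom M{k+1}\bigr\rceil,R\Bigr).
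\]
We have $\beta(n,R)=n\,h_2(\min\{R/n,\frac12\})+o(n)$, where $h_2$ is the binary entropy. In particular $\beta(K,R)=\Theta(M^{k+1})$. Letting $\varepsilon\to0$ and using the continuity of $h_2$ completes the proof.
\end{proof}

\section{THE VALUE OF THE CONSTANT}

\begin{theorem}[Optimal layerings]\label{thm:constant}
The supremum in~\eqref{eq:ck} is attained. Let $m_k$ be the least number of layers that attains it.
\begin{enumerate}
\item $c_1=\frac12$ and $c_2=\frac{12}{25}$. For $k=2$, the optimum is attained by three layers of relative sizes $\frac25,\frac25,\frac15$.
\item $c_1\ge c_2\ge c_3\ge\cdots$, and $c_k>0.45$ for every $k$.
\item $m_k=(\pi/2+o(1))\sqrt k$ as $k\to\infty$.
\end{enumerate}
\end{theorem}

The proof is in App.~\ref{app:constant}. Table~\ref{tab:constants} compares $c_k$ with the number of all $k$-rules and with the best premise--conclusion split. For $k=2$ there are $2^{(2/25+o(1))M^3}$ closure operators, against $2^{(1/2+o(1))M^3}$ programs. Forward chaining in the extremal program can take $m_k-1$ rounds.

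\begin{table}[ht]
\centering
\caption{Numbers of rules, as multiples of $\binom M{k+1}$ in the limit $M\to\infty$.}
\label{tab:constants}
\begin{tabular}{lccc}
\toprule
Body size & All $k$-rules & Two layers & Optimum $c_k$\\
\midrule
$k=1$ & $2$ & $1/2$ & $1/2$\\
$k=2$ & $3$ & $4/9$ & $12/25$\\
$k\ge3$ & $k+1$ & $(k/(k+1))^k\le27/64$ & in $(0.45,\,0.48]$\\
\bottomrule
\end{tabular}
\end{table}

\section{PARAMETER COMPLEXITY}\label{sec:complexity}

\begin{corollary}\label{cor:complexity}
Consider programs on $M$ atoms with bodies of size at most $k$, and let $K$ be as in Theorem~\ref{thm:main}.
\begin{enumerate}
\item The least number of bits that can represent the closure operators of all such programs with at most $R$ rules is $(1+o(1))\beta(K,R)$.
\item In the worst case, the shortest program equivalent to such a program has $(1+o(1))K$ rules.
\item The class of functions $(F,q)\mapsto\mathbf 1[q\in\cl_P(F)]$ has VC dimension $(1+o(1))K$. Its optimal mistake bound in online learning is also $(1+o(1))K$.
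\end{enumerate}
\end{corollary}

\begin{proof}
Part 1 restates Theorem~\ref{thm:main}(2). Part 2 combines Theorem~\ref{thm:main}(1) with Proposition~\ref{prop:layered}. For Part 3, read each rule $B\Rightarrow h$ of an irredundant program as a query $(B,h)$. These queries are shattered by the subprograms, so the VC dimension is at least $(1-o(1))K$. The optimal mistake bound lies between the VC dimension and the binary logarithm of the size of the class \citep{littlestone1988}. The latter is $(1+o(1))K$.
\end{proof}

Part 1 is the sharp form, for fixed $k$, of the lower bound sought by \citet{mejri2026}. An operator whose parameters have $b$ bits each needs $(1-o(1))\beta(K,R)/b$ of them. Part 2 applies to constructions that spend one slot per rule, such as the \textsc{LatentGamma} oracle. For $k=2$, they need $(0.08+o(1))M^3$ slots to hold a program for every closure operator.

\section{LIMITATIONS AND CONCLUSION}

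\paragraph{What is left open.}
The body size is fixed in Theorem~\ref{thm:main}, and only the leading term of the logarithm is determined. We do not prove a stability theorem, so we make no claim about the structure of a typical closure operator. We conjecture that, for $k=2$, almost every one has a program that differs in $o(M^3)$ rules from a subprogram of the optimal three-layer program. The learning bounds in Corollary~\ref{cor:complexity} are information-theoretic and do not concern gradient descent.

\paragraph{Conclusion.}
For every fixed body size, the single constant~\eqref{eq:ck} governs the number of Horn closure operators, the size of the largest irredundant program, and the cost of representing or learning Horn closure. Recursion does not increase this constant. Depth does increase it, as soon as a rule may have two premises.

\appendix

\section{COMPLETE PROOF OF PROPOSITION~\ref{prop:containers} (CONTAINERS)}\label{app:containers}

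A program $Q$ of $k$-rules on $t$ atoms defines a template. The types are the atoms, with equal weights. The set $N(B)$ consists of the heads of the rules with body $B$, and it is empty if $B$ has a repeated entry. The value is $k!\,|Q|/t^{k+1}$. By Theorem~\ref{thm:template},
\begin{equation}\label{eq:small}
|Q|\le c_k\,t^{k+1}/(k+1)!\qquad\text{if this template is rigid.}
\end{equation}
The \emph{double} $Q^{(2)}$ has two copies $v^0,v^1$ of each atom, and contains every rule obtained from a rule of $Q$ by choosing a copy of each of its atoms. In this appendix, superscripts denote copies.

\begin{lemma}\label{lem:double}
If the template of $Q$ is not rigid, then $Q^{(2)}$ contains a program $F$ that has a redundant rule and in which any two rules together involve at least $k+2$ atoms.
\end{lemma}

\begin{proof}
First suppose that two rules of $Q$ involve the same $k+1$ atoms. They have the form $C+u\Rightarrow v$ and $C+v\Rightarrow u$. Let $F$ consist of
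\[
C^0+u^0\Rightarrow v^0,\quad C^0+v^0\Rightarrow u^1,\quad C^0+u^1\Rightarrow v^1,\quad C^0+u^0\Rightarrow v^1 .
\]
These four rules have distinct atom sets, and the last is redundant.

Otherwise, distinct rules of $Q^{(2)}$ have distinct atom sets, and we take $F=Q^{(2)}$. Condition~\eqref{eq:rigid} is trivial for bags without heads, so it fails for some body $B$ of $Q$. Here $U(B)$ is the set of heads of the rules with bodies in $\cl_Q(B)$. So there is a rule $B'\Rightarrow v$ with $B'\subseteq\cl_Q(B)$ for which one of the following holds.
\begin{itemize}
\item $B'\ne B$ and $v\in N(B)$. Then $B^0\Rightarrow v^1$ is redundant: derive $B'^0$ from $B^0$ among the copies with superscript $0$, and apply $B'^0\Rightarrow v^1$.
\item $v\in B$. Choose $h\in N(B)$. Then $B^0\Rightarrow h^1$ is redundant: derive $B'^0$ as before, then $v^1$, and apply $(B\setminus\{v\})^0+v^1\Rightarrow h^1$.\qedhere
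\end{itemize}
\end{proof}

We use the following special case of the container theorem of \citet[Corollary~3.6]{st2015}; see also \citet{bms2015}.

\begin{theorem}[Saxton and Thomason]\label{thm:st}
For all $r\ge2$ and $\delta>0$ there is $\gamma>0$ with the following property. Let $G$ be an $r$-uniform hypergraph on $n$ vertices with average degree $d>0$, in which every two vertices lie in at most $\gamma d$ edges. Then there is a family of at most $2^{\delta n}$ vertex sets, each spanning at most $\delta\,e(G)$ edges, such that every independent set lies in one of them.
\end{theorem}

\begin{proof}[Proof of Proposition~\ref{prop:containers}]
Choose $t$ such that $c_kt^{k+1}/(k+1)!<(c_k+\varepsilon/2)\binom t{k+1}$. For each non-rigid program $Q$ of $k$-rules on $t$ atoms, take the program $F$ of Lemma~\ref{lem:double} and discard its unused atoms. This gives a finite family $\mathcal F$. Write $v(F)$ for the number of atoms of $F$.

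\emph{Supersaturation.}
We use the averaging argument of \citet{es1983}. Let $\mathcal C$ be a set of more than $(c_k+\varepsilon)\binom M{k+1}$ $k$-rules. A set of $t$ atoms spans at most $(k+1)\binom t{k+1}$ of them. So at least a fraction $\varepsilon/(2k+2)$ of the $t$-sets span $(c_k+\varepsilon/2)\binom t{k+1}$ or more rules of $\mathcal C$. By~\eqref{eq:small}, the programs on these sets are not rigid.

Hence, for some non-rigid $Q$, a uniformly random map from its atoms to the $M$ atoms sends $Q$ into $\mathcal C$ with probability at least some $\alpha=\alpha(k,\varepsilon)>0$. Apply Cauchy--Schwarz once for each atom of $Q$. This shows that a random map sends $Q^{(2)}$ into $\mathcal C$ with probability at least $\alpha^{2^t}$. Such a map is injective with probability $1-O(1/M)$. Consequently there is $\eta=\eta(k,\varepsilon)>0$ such that $\mathcal C$ contains at least a fraction $\eta$ of all copies of some $F\in\mathcal F$.

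\emph{Containers.}
For $F\in\mathcal F$, let $G_F$ be the hypergraph whose vertices are the $n=(k+1)\binom M{k+1}$ possible $k$-rules and whose edges are the copies of $F$. Its average degree is $\Theta(M^{v(F)-k-1})$. Any two vertices lie in $O(M^{v(F)-k-2})$ edges, by Lemma~\ref{lem:double}. Irredundant programs are independent sets of $G_F$.

For large $M$, apply Theorem~\ref{thm:st} to every $G_F$ with $\delta<\min\{\eta,\varepsilon/|\mathcal F|\}$. Take all intersections formed by choosing one container for each $F$. There are at most $2^{\varepsilon n}\le2^{\varepsilon M^{k+1}}$ of them, and every irredundant program of $k$-rules lies in one. Each contains less than a fraction $\eta$ of the copies of every $F$. By supersaturation, each has at most $(c_k+\varepsilon)\binom M{k+1}$ rules.
\end{proof}

\section{COMPLETE PROOF OF THEOREM~\ref{thm:constant} (OPTIMAL LAYERINGS)}\label{app:constant}

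Write $a_i=t_i-t_{i-1}$ and $p_i=t_i^k-t_{i-1}^k$, with $p_0=0$ and $a_{m+1}=0$. Then
\[
\lambda=\sum_{i=1}^{m-1}p_ia_{i+1}=\sum_{i=1}^{m-1}t_i^k(a_{i+1}-a_{i+2}).
\]

\subsection{Optimality conditions and attainment}

Fix $n\ge2$. Among the maximizers of $\lambda$ with at most $n$ layers, take one with the least number $m$ of layers. Deleting the cut $t_i$ changes $\lambda$ by $p_{i-1}a_{i+1}+p_ia_{i+2}-p_ia_{i+1}$, and this must be negative. So
\begin{equation}\label{eq:M}
p_i(a_{i+1}-a_{i+2})>p_{i-1}a_{i+1}\qquad(1\le i\le m-1).
\end{equation}
It follows that $a_2>\dots>a_m>0$ and $0<p_1<\dots<p_{m-1}$. The maximizer is therefore interior, and differentiating in $t_i$ gives
\begin{equation}\label{eq:S}
k\,t_i^{k-1}(a_{i+1}-a_{i+2})=p_i-p_{i-1}\qquad(1\le i\le m-1).
\end{equation}
As a function of $a_1,\dots,a_m$, the polynomial $\lambda$ is homogeneous of degree $k+1$. By Lagrange multipliers and Euler's identity, each partial derivative equals $(k+1)\lambda$. Taking the one in $a_m$,
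\begin{equation}\label{eq:top}
(k+1)\lambda=p_{m-1}.
\end{equation}

Inequality~\eqref{eq:M} can be rewritten as $p_i-p_{i-1}>p_ia_{i+2}/a_{i+1}$. With~\eqref{eq:S}, this gives
\begin{equation}\label{eq:gap}
a_{i+1}-a_{i+2}>\frac{p_i}{k\,t_i^{k-1}}\cdot\frac{a_{i+2}}{a_{i+1}} .
\end{equation}
For $i\ge2$ we have $p_i\ge a_it_i^{k-1}\ge a_{i+1}t_i^{k-1}$, and hence $a_{i+1}\ge(1+1/k)a_{i+2}$. Two layers already achieve $(k+1)\lambda=(k/(k+1))^k>1/e$. So, if $m\ge4$,
\[
1/e<p_{m-1}\le k\,a_{m-1}\le k\,(1+1/k)^{-(m-4)} .
\]
This bounds $m$ independently of $n$, so the supremum is attained. From now on we take a global maximizer with $m=m_k$ layers.

\subsection{The cases $k=1$ and $k=2$}

For $k=1$, the sum $\sum a_ia_{i+1}$ is at most the total weight of the odd layers times that of the even layers. So $\lambda\le\frac14$, with equality for two equal layers.

For $k=2$, rescale so that $t_1=1$, and write $y=t_2$. Equations~\eqref{eq:S} are unchanged, and~\eqref{eq:top} becomes $c_2=p_{m-1}/t_m^2$. Equations~\eqref{eq:S} for $i=1,2,3$ give in turn, as long as $i\le m-1$,
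\[
a_3=y-\tfrac32,\qquad a_4=\frac{(y-1)(y-2)}{2y},\qquad 2t_3a_5=-\frac{3\,(2y^2-7y+4)}{4y},
\]
where $t_3=2y-\frac32$.

If $m=2$, then $y=\frac32$ and the value is $4/9$. If $m=3$, then $y=2$, the layers are proportional to $(1,1,\frac12)$, and the value is $12/25$.

If $m\ge4$, then $a_4>0$ and $a_5\ge0$, so $2<y\le y_+=(7+\sqrt{17})/4$. On this range $a_4\le\frac14$ and $t_3<4.07$. Hence $p_4=a_4(2t_3+a_4)<3<p_2$, which rules out $m\ge5$. For $m=4$ we have $y=y_+$ and $a_4=\frac14$, and the value is
\[
\frac{t_3^2-y_+^2}{(t_3+\frac14)^2}<0.472 .
\]
So $c_2=12/25$.

\subsection{Monotonicity and the lower bound}

For $k\ge2$, the partial derivative in $a_1$ gives
\[
c_k=k\sum_{i=1}^{m-1}\bigl(t_i^{k-1}-t_{i-1}^{k-1}\bigr)a_{i+1}\le c_{k-1}.
\]
Now use four layers with $(a_2,a_3,a_4)=(2.1,\,1.2,\,0.4)/k$, and let $k\to\infty$. This gives
\[
\lim_{k\to\infty}c_k\ge0.4e^{-0.4}+0.8e^{-1.6}+0.9e^{-3.7}>0.451 .
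\]

\subsection{The number of layers}

Put $z_i=ka_i/t_i$ and $r_i=(t_{i-1}/t_i)^k\le e^{-z_i}$. The $z_i$ decrease for $i\ge2$, and $z_{m-1}\ge p_{m-1}>0.45$ by~\eqref{eq:top}. So $p_i/t_i^k=1-r_i>\frac13$ for $2\le i\le m-1$.

We claim that $z_{i+1}\ge z_{i+2}+\frac1{12}$ for $2\le i\le m-3$. If $a_{i+2}<a_{i+1}/2$, then $z_{i+1}\ge2z_{i+2}$, which suffices. Otherwise~\eqref{eq:gap} gives $a_{i+1}-a_{i+2}>t_i/(6k)$, and the claim follows from $t_{i+1}\le2t_i$. Consequently $z_i\ge(m-2-i)/12$ for $2\le i\le m-1$.

Index from the top by setting $u_n=t_{m-n}$ and $\kappa_n=(p_{m-n}-p_{m-n-1})/t_{m-n}^k$, for $1\le n\le m-1$. Then $0<\kappa_n\le1$. Since $r_1=0$ and $p_{i-1}\le t_{i-1}^k$,
\[
\kappa_n\ge1-2r_{m-n}\ge1-2e^{-(n-2)/12}.
\]
Summing~\eqref{eq:S} once and then twice, starting from $u_0=1$, gives
\begin{equation}\label{eq:volterra}
u_{n-1}-u_n=\frac1k\sum_{l=1}^n\kappa_lu_l,\qquad u_n=1-\frac1k\sum_{l=1}^n(n-l+1)\kappa_lu_l .
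\end{equation}
We also have $a_1\le a_2$. Otherwise, splitting off a new bottom layer of small weight $s$ would increase $\lambda$ by $s^k(a_1-s-a_2)>0$. By~\eqref{eq:volterra}, it follows that $u_{m-1}=a_1\le a_2\le m/k$.

Let $k\to\infty$ along any subsequence on which $(m_k-1)/\sqrt k\to T\in[0,\infty]$. Interpolate the points $(n/\sqrt k,u_n)$ linearly. By~\eqref{eq:volterra}, these functions are uniformly Lipschitz on bounded intervals. Every subsequential limit $u$ satisfies
\[
u(\tau)=1-\int_0^\tau(\tau-\sigma)\,u(\sigma)\,d\sigma\qquad(0\le\tau<T),
\]
so $u(\tau)=\cos\tau$. Nonnegativity forces $T\le\pi/2$. Then $u_{m-1}\to\cos T$ by the Lipschitz bound, while $u_{m-1}\le m/k\to0$. Hence $T=\pi/2$. \qed

\end{document}
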